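# Almost Optimal Running Time for Hierarchical Search with Additive Rules

Claude

*Autonomous unpublished manuscript*

## Abstract

We study how fast a lightest derivation can be found with the help of a hierarchy of abstractions. Let $k$ bound the size of lightest derivations at every stage of refinement. Let $\kappa$ be the least number of abstract rules that must be refined before no partly abstract derivation is as light as the optimum. For additive rules with non-negative integer weights, bounded arity and bounded branching, we give a deterministic algorithm that finds an exact solution in time $(n+k\kappa)^{1+o(1)}\log^3 W$. Here $n$ is the size of the coarsest problem and $W$ is a given bound on the optimal weight. The bound covers all computation, with arithmetic at unit cost.

On every instance without ties, any correct algorithm that explores the hierarchy by refinement needs $\kappa$ refinements. In the worst case it needs $\Omega(k\kappa)$, even if it is randomized. Our dependence on $k\kappa$ is therefore optimal up to a subpolynomial factor. In contrast, hierarchical A* lightest derivation can take time exponential in $\kappa$, and coarse-to-fine dynamic programming can take time quadratic in $\kappa$. The upper bound also holds for top-down search of acyclic AND/OR graphs with a consistent heuristic.

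## 1. Introduction

Many inference problems ask for the cheapest way to build a structure from smaller ones using weighted rules. Shortest paths, parsing and the detection of objects in images are all *lightest derivation problems* in this sense. The set of rules is usually too large to examine in full. One way to avoid doing so is to use a hierarchy of abstractions, where each coarse rule stands for many fine rules and gives a lower bound on their weights.

When a heuristic function comes for free, there is a classical answer to the question of how best to use it. Apart from ties, A* expands only nodes that every comparable algorithm must expand (Dechter & Pearl, 1985). With a hierarchy the heuristic has to be computed as well, and the algorithm must decide how much effort to spend at each level and in each part of the problem.

Several ways of making this decision are known. Pattern databases solve one abstract problem completely (Culberson & Schaeffer, 1998). Hierarchical A* computes abstract distances on demand (Holte, Perez, Zimmer, & MacDonald, 1996). Coarse-to-fine dynamic programming (CFDP) finds a best solution at mixed levels of detail, refines it, and solves the problem again (Raphael, 2001). Felzenszwalb and McAllester (2007) observed that this repeated solving can take quadratic time. Their algorithm, HA\*LD, avoids it by running all levels from one priority queue, and it handles rules with several antecedents. But HA\*LD gives up the ability of CFDP to use a discovery at a fine level to prune coarse levels. We will see that this can cost an exponential factor.

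Here we ask for the best running time that a hierarchy allows. Call a set of abstract rules a *certificate* if, after refining them, every remaining derivation that is as light as the optimum is concrete. Let $\kappa$ be the size of a smallest certificate. In the absence of ties, this is the work needed by an algorithm that guesses perfectly where to look. Let $k$ bound the number of rules in a lightest derivation at any stage of refinement. For a trellis $k$ is about the number of columns, and for parsing it is about twice the length of the sentence.

Our main contribution is an algorithm, *barrier lightest derivation* (BLD), that finds an exact solution in time
$$(n+k\kappa)^{1+o(1)}\log^3 W.$$
Here $n$ is the number of rules at the coarsest level and $W$ is a given bound on the optimal weight. We assume additive rules with non-negative integer weights, a bounded number of antecedents and a bounded number of immediate refinements. The rules may be cyclic, and the algorithm does not need to know $k$ or $\kappa$. We also show that $\Omega(k\kappa)$ refinements are sometimes necessary.

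A bound of $k\kappa$ on the number of *refinements* is easy to obtain. It follows from the witness set argument of Bruce, Hoffmann, Krizanc, and Raman (2005), which we recall in Section 2.2. The difficulty is to choose these refinements without solving the problem $\kappa$ times. This cost is a known concern both for CFDP (Anderson, Sturtevant, Holte, & Schaeffer, 2008) and for lazy shortest path algorithms (Mandalika, Salzman, & Srinivasa, 2018).

BLD does not compute a lightest derivation after each refinement. It maintains lower bounds on the weights of statements, kept away from their constraints by a logarithmic barrier. Each abstract rule receives attention in inverse proportion to its slack. We show that any certificate then receives an $\Omega(1/k)$ fraction of the attention, as long as the current target for the lower bound is attainable and has not been approached. A scaling argument turns this approximate progress into an exact solution.

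The barrier is maintained using ideas from almost-linear time algorithms for network flow (Chen et al., 2022). The closest earlier work is by van den Brand et al. (2024), whose dual interior point method maintains an approximate distance in a graph under edge deletions. We use their minimum-ratio cut data structure as a black box, and our descent step follows theirs. Liu (2025) and Cui, Li, Miao, and Wang (2026) use related methods for approximate single-source distances in partially dynamic graphs. Our setting differs in three ways: rules have several antecedents, a refinement both deletes and inserts rules, and the answer must be exact.

Among results on optimal efficiency, the closest are the description of optimal lazy edge evaluation as a covering problem (Haghtalab et al., 2018) and the instance optimality of bidirectional Dijkstra search (Haeupler et al., 2024). Neither concerns the running time of search with a hierarchy.

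Our result is theoretical. The subpolynomial factor inherited from the data structure is large, and we do not claim that BLD is practical in its present form.

### 1.1 The Pipeline Problem

Felzenszwalb and McAllester proposed to write all stages of a perceptual system as one lightest derivation problem, so that coarse interpretations can direct low-level processing. The design of a control strategy for the system then becomes the choice of which rule to refine next.

Our results bound what can be gained by designing this strategy by hand. Suppose a correct strategy reads the coarsest problem, explores the hierarchy by refinement, and takes time $T$ on an input without ties. Under the assumptions above, BLD takes time $(kT)^{1+o(1)}\log^3 W$ on that input. The factor $k$ is the cost of not knowing which stage will reject a false interpretation, and our lower bound uses a pipeline with exactly this difficulty.

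### 1.2 Overview

Section 2 defines hierarchies and certificates, and Section 3 proves the lower bounds. Section 4 expresses a partly refined hierarchy as an ordinary lightest derivation problem. Section 5 describes the barrier method. In Section 6 we define BLD and prove the main theorem. Section 7 treats AND/OR graphs, Section 8 compares BLD with other hierarchical methods, and Section 9 concludes.

## 2. Lightest Derivations in a Hierarchy

A *rule* $r$ has the form $A_1,\ldots,A_p\rightarrow_w C$. The antecedents $A_i$ and the conclusion $C$ are statements, and the weight $w=w(r)$ is a non-negative integer. A *derivation* of $C$ is a finite tree with such a rule at the root and derivations of $A_1,\ldots,A_p$ as subtrees. Its *size* is its number of rules and its *weight* is the sum of their weights, both counted with multiplicity. Knuth's algorithm (KLD) computes the lightest weights of all statements in an explicit problem in near-linear time (Knuth, 1977).

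A *hierarchy* consists of finite problems $(\Sigma_j,R_j)$ for $0\le j\le m-1$, with $m\ge2$, and a function $abs$ mapping each $\Sigma_j$ with $j<m-1$ onto $\Sigma_{j+1}$. Each rule $A_1,\ldots,A_p\rightarrow_w C$ below the top level has a *parent*
$$abs(A_1),\ldots,abs(A_p)\rightarrow_{w'}abs(C),\qquad w'\le w,$$
at the next level. Distinct rules may have the same form. Rules in $R_0$ are *concrete* and all others are *abstract*. Statements and rules both form forests, and we count each element among its own ancestors and descendants. We want a lightest concrete derivation of a derivable statement $goal\in\Sigma_0$. Its weight is denoted by $w^*$.

An algorithm is given the $n$ rules in $R_{m-1}$, the goal, and an integer $W\ge\max(2,w^*)$. It can evaluate $abs$. It can also *refine* an abstract rule that it has seen, which returns the children of that rule.

For the upper bounds we assume that each rule has at most $a$ antecedents and at most $\beta$ children, for constants $a,\beta\ge1$. A refinement, an evaluation of $abs$, a comparison of names and an arithmetic operation each take constant time.

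### 2.1 Mixed Derivations

Two statements are *comparable* if one is an ancestor of the other. A *mixed derivation* is a tree of rules from any levels, with one subtree for each antecedent of each rule. The conclusion of each subtree must be comparable with the antecedent it is attached to, and the conclusion at the root must be comparable with $goal$. Replacing a rule in a mixed derivation by an ancestor gives a mixed derivation that is no heavier.

A set $X$ of abstract rules is *closed* if it contains all ancestors of its members. The rules *known* after refining $X$ are the top-level rules and the children of rules in $X$. The *frontier* $\mathcal F(X)$ consists of the known rules outside $X$. Let $L(X)$ be the least weight of a mixed derivation from $\mathcal F(X)$.

Every rule outside $X$ has exactly one ancestor in $\mathcal F(X)$, namely its highest ancestor outside $X$. So any mixed derivation that avoids $X$ can be *lifted* to $\mathcal F(X)$ without increasing its weight.

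### 2.2 Certificates

**Definition 1 (Certificate).** A closed set $X$ is a *certificate* if every mixed derivation from $\mathcal F(X)$ of weight at most $w^*$ is concrete. The least size of a certificate is $\kappa$.

**Definition 2 (Derivation size).** Let $k$ be the least integer such that, for every closed $X$, some lightest mixed derivation from $\mathcal F(X)$ has size at most $k$.

The set of all abstract rules is a certificate. Lifting an optimal concrete derivation shows that every certificate contains all proper ancestors of its rules. Thus $\kappa\ge m-1\ge1$.

**Lemma 1.** *Let $X$ be closed and let $X^*$ be a certificate.*

*(a) $L(X)\le w^*$, and $L(X)$ does not decrease as $X$ grows.*

*(b) A mixed derivation of weight at most $w^*$ is concrete or contains a rule of $X^*$.*

*Proof.* For (a), lift to $\mathcal F(X)$ an optimal concrete derivation, or a lightest derivation from the frontier of a larger closed set. For (b), suppose the derivation avoids $X^*$. Its lift to $\mathcal F(X^*)$ has weight at most $w^*$, so the lift is concrete. Then the derivation itself is concrete. ∎

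Consider the method that repeatedly finds a lightest derivation from the frontier, of size at most $k$, and refines all its abstract rules. By Lemma 1 each round before the last refines a new rule of $X^*$. So the method makes at most $k\kappa$ refinements. However, it may solve $\kappa+1$ problems, each with up to $O(n+k\kappa)$ rules.

### 2.3 Examples

In the convex object problem of Felzenszwalb and McAllester (2007), a boundary is sampled at $N$ angles and each refinement halves the intervals of radii. Here $k=N+1$, $a=1$ and $\beta\le32$. For parsing a sentence of length $N$ in Chomsky normal form, with a binary hierarchy of nonterminals, $k=2N-1$, $a=2$ and $\beta\le8$. If all weights are positive then $k\le w^*$, even when the rules are cyclic.

Lazy shortest path search (Dellin & Srinivasa, 2016) is the case of two levels with $abs$ a bijection. An abstract rule holds an optimistic length for an edge, and refining it evaluates the edge.

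## 3. Lower Bounds

We call an algorithm *correct* if, on every hierarchy and for every outcome of its random choices, it returns a lightest concrete derivation made of rules it has seen. No bound on branching is promised to it.

As in the theory of A*, ties need separate treatment because they can let an algorithm finish by luck. An instance is *tie-free* if there is a concrete derivation $T^*$ such that every mixed derivation of weight exactly $w^*$ is obtained from $T^*$ by replacing rules with ancestors. Only the lower bounds use this notion.

Some search methods generate the neighbors of a statement without refining its ancestors first. To cover them we allow a *probe*, which takes a statement at any level and returns all rules that mention it. Let $\Delta$ be the largest number of rules that mention one statement.

**Theorem 2.** *Suppose a correct algorithm makes $E$ refinements and $P$ probes on a tie-free instance. Then $E+m\Delta P\ge\kappa$. If $P=0$, the refined rules form a certificate.*

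*Proof.* Let $X$ consist of the refined rules and all abstract rules that mention an ancestor of a probed statement. Then $X$ is closed, $|X|\le E+m\Delta P$, and $X$ contains the proper ancestors of every rule seen. We show that $X$ is a certificate.

Suppose a mixed derivation $T$ from $\mathcal F(X)$ has weight less than $w^*$. For each edge of the tree $T$, choose a concrete statement below both of the comparable statements that meet there. This is possible because $abs$ is onto. At the root choose $goal$. These choices assign concrete antecedents and a concrete conclusion to every occurrence of a rule in $T$.

For each occurrence of an abstract rule $r$, attach to $r$ a new chain of descendants of weight $w(r)$, ending in a concrete rule with the assigned statements. Since $r\notin X$, the rule $r$ was not refined, and no statement in the new chain was probed. The algorithm therefore behaves identically on the new instance. But that instance has a concrete derivation lighter than $w^*$, contradicting correctness.

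The algorithm returns $T^*$, so all proper ancestors of the rules in $T^*$ are in $X$. Hence the only mixed derivation from $\mathcal F(X)$ of weight $w^*$ is $T^*$ itself. ∎

The next theorem shows that finding a certificate can cost a factor of $k$ more than checking one.

**Theorem 3.** *For all $p\ge1$ and $m\ge3$ there is a distribution on tie-free instances with $a=1$, $\beta=2$, $k=2p+1$, $n=2p+2$ and $2^{m-2}\le\kappa\le3\cdot2^{m-2}$ on which every correct algorithm without probes makes $\Omega(k\kappa)$ refinements in expectation.*

*Proof.* Level $j$ has statements $S_0,\ldots,S_p$ and $U_{i,x}$, where $1\le i\le p$ and $x\in\{0,1\}^{m-1-j}$. The goal is $S_p$, and $abs$ deletes the last bit of $x$. Each level has the rules
$$\rightarrow_0S_0,\qquad S_{i-1}\rightarrow U_{i,x},\qquad U_{i,x}\rightarrow_0S_i,\qquad\rightarrow_1S_p.$$
Rules of the second kind are the *entries* of stage $i$. Abstract entries have weight 0. Each stage has $t=2^{m-2}$ entries at level 1.

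Mark one level-1 entry in each stage, uniformly and independently. The first child of each marked entry has weight 0, and all other concrete entries have weight 2. Call this instance $I_0$. Now choose a stage $J$ uniformly and remove its mark. The result $I_J$ is our random instance.

In $I_J$ we have $w^*=1$. Derivations through the stages have even weight, so the instance is tie-free. The $2t-1$ abstract entries of stage $J$ and the $m-1$ abstract versions of $\rightarrow_1S_p$ form a certificate. Conversely, every certificate contains all $t$ level-1 entries of stage $J$, since otherwise its frontier has a derivation of weight 0. Thus $t\le\kappa\le3t$. By Theorem 2 a correct algorithm refines all these $t$ entries.

Fix the random choices of the algorithm. Suppose it makes at most $pt/16$ refinements on $I_J$, and consider the first $t/2$ level-1 entries that it refines in stage $J$. There are two cases.

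In the first case the removed mark is on one of these entries. The run on $I_J$ is independent of that mark, so this has probability at most $1/2$.

In the second case the run on $I_0$ agrees with the run on $I_J$ up to this point. So the run on $I_0$ refines at least $t/2$ entries of stage $J$ within its first $pt/16$ refinements. At most $p/8$ stages have this property, and $J$ is independent of $I_0$. This case has probability at most $1/8$.

Hence with probability at least $3/8$ the algorithm makes more than $pt/16\ge k\kappa/144$ refinements. ∎

## 4. The Linked Problem

A frontier can contain quadratically many comparable pairs of statements. Here we represent its mixed derivations by an ordinary problem of linear size.

A statement is *known* if it is an ancestor of $goal$ or occurs in a known rule. The known statements are closed under $abs$. For each known statement $A$ we create two *nodes*, $A^\downarrow$ and $A^\uparrow$, and three *links* of weight zero,
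$$abs(A)^\downarrow\rightarrow A^\downarrow,\qquad A^\downarrow\rightarrow A^\uparrow,\qquad A^\uparrow\rightarrow abs(A)^\uparrow.$$
At the top level only the second link is present. We write each frontier rule as
$$A_1^\uparrow,\ldots,A_p^\uparrow\rightarrow_w C^\downarrow.$$
Links and frontier rules are called *steps*. Together they form the *linked problem*.

The links are acyclic. A path of links leads from $C^\downarrow$ to $A^\uparrow$ exactly when $C$ and $A$ are comparable. So erasing the links from a derivation of $goal^\uparrow$ gives a mixed derivation from the frontier, and every such mixed derivation arises in this way. Links do not count toward the size of a derivation.

Let $\ell(v)$ be the lightest weight of a node $v$, as computed by KLD, and let $L=\ell(goal^\uparrow)=L(X)$. Define $\pi(v)=\min(L,\ell(v))$. The *reduced weight* of a step $r:v_1,\ldots,v_p\rightarrow v$ is
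$$\bar w(r)=w(r)+\sum_i\pi(v_i)-\pi(v).$$
Reduced weights are non-negative, because $\ell(v)\le w(r)+\sum_i\ell(v_i)$ and truncation at $L$ preserves this inequality. By telescoping, a derivation of $goal^\uparrow$ of weight $w$ has reduced weight $w-L$.

We will make many refinements without recomputing $L$ and $\pi$. When a statement $A$ becomes known, we *extend* $\pi$ by giving both nodes of $A$ the value $\pi(abs(A)^\downarrow)$.

**Lemma 4.** *Refining a frontier rule and extending $\pi$ keeps all reduced weights non-negative.*

*Proof.* For a new statement $A$, the first two links have reduced weight 0. The third has the same reduced weight as the old link $abs(A)^\downarrow\rightarrow abs(A)^\uparrow$.

Let $r'$ be a child of the refined rule $r$, with antecedents $A_i$ and conclusion $C$. Then
$$\bar w(r')=\big(w(r')-w(r)\big)+\bar w(r)+\sum_i\bar w\big(A_i^\uparrow\rightarrow abs(A_i)^\uparrow\big)+\bar w\big(abs(C)^\downarrow\rightarrow C^\downarrow\big).\tag{1}$$
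Every term on the right is non-negative. ∎

## 5. Refinement with a Barrier

The algorithm works in *phases*. A phase starts by computing $L$ and $\pi$ as above. It has three parameters: a scale $\delta>0$, a budget $N$ of refinements, and a guess $b=2^h\ge2$ for $k$. Its purpose is to raise the lower bound from $L$ to at least $L+\delta/32$.

A step is *relevant* if its reduced weight is less than $\delta$. The *cost* of a relevant link is $\bar w/\delta$. The cost of a relevant rule is $\bar w/\delta+1/(32b)$. All costs lie in $[0,2]$.

### 5.1 Constraints

For each node $v$ and each *layer* $j\in\{0,\ldots,h\}$ we create a *vertex* $(v,j)$ with a real value $y(v,j)$. This value is meant to be a lower bound on the cost of deriving $v$ with at most $2^j$ rules. There is one more vertex $z$, with $y(z)=0$. We write $g=(goal^\uparrow,h)$.

A *constraint* is an affine function
$$s(y)=c_s+\sum_{(x,x')\in E_s}\big(y(x)-y(x')\big),$$
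where $E_s$ is a list of at most $a$ directed edges. One of these is the *main edge* and the others are *side edges*. The value $s(y)$ is the *slack*. We use the following constraints.

1. Each vertex $x\ne z$ has the two *bounds* $y(x)$ and $1-y(x)$. Their main edges are $(x,z)$ and $(z,x)$.
2. A relevant step $\rightarrow v$ of cost $c$ has the constraint $c-y(v,j)$ for each $j$. The main edge goes from $z$ to $(v,j)$.
3. A relevant step $v_1,\ldots,v_p\rightarrow v$ of cost $c$ has the constraint
$$c+y(v_i,j)-y(v,j)+\sum_{l\ne i}y(v_l,j-1)$$
for each $i$ and $j$, where we require $j\ge1$ if $p\ge2$. The main edge goes from $(v_i,j)$ to $(v,j)$. The side edges go from the vertices $(v_l,j-1)$ to $z$.

The layer of a constraint is the layer of its main edge. We call $y$ *feasible* if all slacks are non-negative.

The layers let us treat a rule with several antecedents as a collection of separate edges. This introduces errors, but they accumulate only once per layer and not once per rule. The layering resembles the classification of derivation trees by dimension in Esparza, Kiefer, and Luttenberger (2010).

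**Lemma 5.** *If $y$ is feasible and $y(g)\ge1/16$, then every mixed derivation from the frontier of size at most $b$ has weight at least $L+\delta/32$.*

*Proof.* We claim that a derivation of a node $v$ from relevant steps, of size at most $2^j$, has cost at least $y(v,j)$. This follows by structural induction. If the last step has antecedents, choose $i$ so that the derivation of $v_i$ is largest. The other subderivations have size at most $2^{j-1}$, and if there are any then $j\ge1$. The constraint for this $i$ and $j$ gives the claim. If the last step has no antecedents, its constraint in layer $j$ gives the claim directly.

Now take a derivation of $goal^\uparrow$ of size at most $b$ and weight $w$. If it uses an irrelevant step then $w-L\ge\delta$. Otherwise $1/16\le y(g)\le(w-L)/\delta+1/32$. ∎

When a rule is refined we delete its constraints and add those of the new vertices and the new relevant steps. We extend $y$ in each layer in the same way as $\pi$.

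**Lemma 6.** *Refining a rule and extending $y$ preserves feasibility.*

*Proof.* New bounds have the same slacks as old bounds. For a new statement $A$, the first two links have slack 0 in every layer. The third link is relevant only if $abs(A)^\downarrow\rightarrow abs(A)^\uparrow$ is, and then the two have equal slacks.

Suppose a child $r'$ of the refined rule $r$ is relevant. By (1), so are $r$ and all the links in (1). Each slack of $r'$ is the sum of $(w(r')-w(r))/\delta$, the corresponding slack of $r$, and one slack of each of these links, taken in the layer where its node occurs. All these terms are non-negative. ∎

### 5.2 Centering

Let $M\ge b$ be an upper bound on the number of constraints created during the phase. If $n'$ rules are known at its start, we can take $M=O(b+(n'+m+N)h)$. We also take $M$ to exceed a sufficiently large constant depending on $a$.

Set $\sigma=M^{-4}$. Let $B(t)=-\ln t$ for $t\ge\sigma$, and continue $B$ by its tangent line for $t<\sigma$. Then $B$ is convex and $-B'(t)=1/\max(t,\sigma)$. Define
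$$\Phi(y)=-32M\,y(g)+\sum_sB(s(y)),\qquad u_s=\frac1{\max(s(y),\sigma)}.$$
We decrease $\Phi$ by repeatedly shifting the values of a set of vertices. The sets are supplied by the following result.

**Theorem 7** (van den Brand et al., 2024, Definition 5.2 and Theorem 5.4). *Consider an undirected graph with $O(M)$ vertices and edges, edge capacities $u(e)$, a gradient vector $\gamma$ on the vertices with sum zero, a vector $y$ on the vertices, and a threshold $\epsilon>0$. Suppose the capacities, their reciprocals and the entries of $\gamma$ are polynomially bounded in $M$. Write*
$$\|d\|=\sum_{e=\{x,x'\}}u(e)\,|d(x)-d(x')|.$$
*For some $\alpha=2^{O(\log^{5/6}M\log\log M)}$ there is a deterministic data structure with amortized time $\alpha$ per operation and the following properties.*

1. *It can insert or delete an edge, transfer an amount between two entries of $\gamma$, and report an entry of $y$.*
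2. *It maintains numbers $\bar\gamma$ and $\bar u$ such that, for an implicit vertex set $S$,*
$$\langle\gamma,1_S\rangle=\bar\gamma,\qquad\|1_S\|\le\bar u,\qquad\frac{\bar\gamma}{\bar u}\le\frac1\alpha\min_d\frac{\langle\gamma,d\rangle}{\|d\|}.$$
3. *Given $0<\eta\le1/\bar u$, it can add $\eta1_S$ to $y$, up to a constant on each connected component. It then returns a set of edges. This set includes every edge for which $u(e)(y(x)-y(x'))$ has changed by at least $\epsilon$ since the edge was inserted or last returned. Any $t$ such moves return at most $\alpha t/\epsilon$ edges in total.*

We set
$$q=\frac1{4h},\qquad\rho=\frac{1+q}{1-q},\qquad\epsilon=\frac q{4(a+1)\alpha}.$$
Since $\ln\rho\le2q/(1-q)\le8q/3$, we have $\rho^h<2$.

For each constraint $s$ we store an estimate $\tilde u_s$, which is the value of $u_s$ when $s$ was created or last *refreshed*. The graph contains the edges of $E_s$, each with capacity $\tilde u_s$. The gradient is the gradient of $\Phi$ computed from the estimates,
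$$\langle\gamma,d\rangle=-32M\big(d(g)-d(z)\big)-\sum_s\tilde u_s\sum_{(x,x')\in E_s}\big(d(x)-d(x')\big).$$
To refresh $s$ we recompute $\tilde u_s$, replace all its edges and update $\gamma$. This takes a constant number of operations. We read all values relative to the value of $z$. New vertices are taken from a pool of isolated vertices and receive their initial values through stored offsets.

To *center* $y$ we repeat the following as long as $\bar\gamma/\bar u\le-q/\alpha$. Make a move with $\eta=\epsilon/\bar u$, and then refresh every constraint that has a returned edge.

**Lemma 8.** *Each move decreases $\Phi$ by at least $\epsilon^2$. When centering stops there are numbers $f_e$ on the edges, with $(1-q)\tilde u_s\le f_e\le(1+q)\tilde u_s$ for $e\in E_s$, such that*
$$32M\,d(g)+\sum_{e=(x,x')}f_e\big(d(x)-d(x')\big)=0\quad\text{for every }d\text{ with }d(z)=0.\tag{2}$$
*Moreover $u_s/2\le f_e\le2u_s$ for $e\in E_s$.*

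*Proof.* Between moves, the slack of $s$ differs from its value at the last refresh by at most $a\epsilon/\tilde u_s$. A move $d$ has $\|d\|\le\epsilon$, so during the move the difference is at most $(a+1)\epsilon/\tilde u_s$. The function $\max(\cdot,\sigma)$ is 1-Lipschitz. It follows that
$$|\tilde u_s/u_s-1|\le(a+1)\epsilon\le1/16,$$
and hence $|u_s-\tilde u_s|\le2(a+1)\epsilon\,\tilde u_s$. Integrating the gradient of $\Phi$ along the move gives
$$\Phi(y+d)-\Phi(y)\le\langle\gamma,d\rangle+2(a+1)\epsilon\|d\|\le-\frac{\epsilon q}\alpha+2(a+1)\epsilon^2\le-\epsilon^2.$$

When centering stops, property 2 gives $|\langle\gamma,d\rangle|\le q\|d\|$ for all $d$. By linear programming duality there are numbers $\xi_e$, with $|\xi_e|\le q\tilde u_s$ for $e\in E_s$, such that
$$\langle\gamma,d\rangle=\sum_{e=(x,x')}\xi_e\big(d(x)-d(x')\big)$$
for all $d$. Setting $f_e=\tilde u_s+\xi_e$ gives (2). The last claim follows from $q\le1/4$ and $|\tilde u_s/u_s-1|\le1/16$. ∎

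Equation (2) says that $f$ is a circulation once we add an edge from $g$ to $z$ carrying $32M$ units. The algorithm never computes $f$. We use it only in the analysis.

### 5.3 Choosing Rules

Each relevant abstract rule in the frontier has an *account*, which is zero when the rule first appears in the phase. Its *rate* is the sum of $\tilde u_s$ over its constraints.

**Definition 3 (Phase).** A phase with parameters $(\delta,b,N)$ runs as follows.

1. Compute $L$ and $\pi$ with KLD. Create the constraints and set $y=0$.
2. Center $y$.
3. If $y(g)\ge1/16$, stop with *success*.
4. If $N$ rules have been refined in this phase, or the frontier has no relevant abstract rule, stop with *failure*.
5. Raise all accounts simultaneously, each at its rate, until one reaches 1. Refine one rule whose account is 1, update the constraints, and go to step 2.

For step 5 we keep a clock and a heap. The key of a rule is the time at which its account would reach 1 at its present rate. A change of rate or a selection then takes $O(\log M)$ time.

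At a centered point let $f_s$ denote the flow on the main edge of $s$, and let $Q=\sum_sf_sc_s$ be the cost of the flow. By Lemma 8, every side edge $e$ of $s$ satisfies
$$f_s/\rho\le f_e\le\rho f_s.\tag{3}$$

**Lemma 9.** *Whenever step 2 ends, $y$ is feasible and $Q\le64M\,y(g)+4M$. A phase takes time $M^{1+o(1)}$.*

*Proof.* We use induction on the executions of step 2. The initial vector $y=0$ is feasible. Suppose all earlier executions ended at feasible points.

We first bound $\Phi$. By Lemma 6 every constraint so far had non-negative slack when it was created. Creating it therefore added at most $B(0)=1+4\ln M$ to $\Phi$. By convexity $B(t)\ge1-t$ for all $t$. Deletions occur at feasible points, where slacks are at most $a+2$, so each adds $O(1)$ to $\Phi$. Moves decrease $\Phi$. Thus the initial value of $\Phi$ and all its increases sum to $O(M\log M)$.

At any moment let $D$ be the largest distance of an entry of $y$ from $[0,1]$. Every slack is $O(1+D)$. If $D>0$, some bound has slack $-D$ and contributes at least $D/\sigma$ to $\Phi$. Hence
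$$\Phi\ge D/\sigma-O(M)(1+D)\ge D/(2\sigma)-O(M).$$
It follows that $D/\sigma=O(M\log M)$. In particular, capacities and gradients stay within the range required by Theorem 7. By Lemma 8 the total number of moves is $O(\epsilon^{-2}M\log M)$, so the current execution of step 2 ends.

Next we bound $Q$. Let $y^+=\max(y,0)$, and apply (2) to $d(v,j)=\rho^jy^+(v,j)$. By (3), the edges of a constraint $s$ in layer $j$ contribute at most $\rho^jf_s(s(y^+)-c_s)$. We also have $s(y^+)\le s(y)+aD$ and $f_s\le2u_s$, so $f_s\,s(y^+)\le2(1+aD/\sigma)$. Since $1\le\rho^j\le2$, we obtain
$$Q\le64M\,y^+(g)+4M(1+aD/\sigma).\tag{4}$$
In particular $Q=O(M^2\log M)$.

Now decompose the circulation into directed cycles. Every cycle contains the main edge of a constraint with $c_s\ge1/(32b)$. Indeed, all edges leaving $z$ are of this kind. A cycle that avoids $z$ consists of main edges of steps, and it includes a rule because the links are acyclic. So every edge carries at most $32bQ=O(M^3\log M)$ units, which is less than $1/(2\sigma)$.

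It follows that $u_s\le2f_s<1/\sigma$ for every $s$, and so $s(y)>\sigma$. Thus $y$ is feasible and $D=0$. Now (4) gives the claimed bound on $Q$. This completes the induction.

For the running time, note that $\alpha$ and $1/\epsilon$ are $M^{o(1)}$. There are $M^{1+o(1)}$ moves, and by Theorem 7 they return $M^{1+o(1)}$ edges. Each move, refresh, creation or deletion takes amortized time $M^{o(1)}$. Step 1 takes near-linear time. ∎

The next lemma is the reason for the choice of rates. It shows that the barrier concentrates on every set of rules that meets all the light derivations.

**Lemma 10.** *Suppose step 2 ends with $y(g)<1/16$. Let $X^*$ be a set of abstract rules that meets every mixed derivation from the current frontier of weight less than $L+\delta$. Then the total rate of the rules in $X^*$ is positive, and it is at least a $1/(64b)$ fraction of the sum of all rates.*

*Proof.* Remove the rules of $X^*$ from the linked problem. Let $\ell^*(v)$ be the least reduced weight of a derivation of $v$ in what remains, and put $\varphi(v)=\min(1,\ell^*(v)/\delta)$. By assumption $\varphi(goal^\uparrow)=1$.

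Regard $\varphi$ as a vector on the vertices, equal in all layers and zero at $z$. If a constraint $s$ does not belong to a rule of $X^*$, then $s(\varphi)\ge0$. For every constraint we have $s(\varphi)-c_s\ge-1$.

Apply (2) to $d(v,j)=\rho^{-j}\varphi(v)$. The first term is $32M\rho^{-h}\ge16M$. By (3), the edges of a constraint $s$ in layer $j$ contribute at least $\rho^{-j}f_s(s(\varphi)-c_s)$. This is at least $-f_s$ if $s$ belongs to $X^*$, and at least $-f_sc_s$ otherwise. Let $F^*$ be the sum of $f_s$ over the constraints of $X^*$. We conclude that
$$16M\le Q+F^*.$$
By Lemma 9, $Q\le8M$. Every constraint of a rule has $c_s\ge1/(32b)$, so
$$F^*\ge8M\ge Q\ge\frac1{32b}\sum_{s\text{ of a rule}}f_s.$$
Replacing each $f_s$ by $\tilde u_s$ loses a factor of at most $\rho<2$. ∎

**Lemma 11.** *Suppose $b\ge k$ and $N>64b\kappa$. A successful phase raises $L(X)$ by at least $\delta/32$. If a phase fails then $w^*<L+\delta$. If it fails with $\delta=1$, then $L=w^*$ and the known rules include a lightest concrete derivation.*

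*Proof.* The first claim follows from Lemmas 5 and 9 and Definition 2.

Let $X^*$ be a smallest certificate, and consider a failed phase. Suppose $X^*$ meets every frontier derivation of weight less than $L+\delta$ throughout the phase. By Lemma 10 there is always a relevant abstract rule, so the phase made $N$ refinements. The total amount added to accounts is then at least $N$. By Lemma 10 again, the accounts of $X^*$ received at least $N/(64b)>\kappa$. This is impossible, because each account receives at most 1.

So at some moment the frontier had a derivation $T$ of weight less than $L+\delta$ that avoids $X^*$. By Lemma 1(b), $T$ is concrete or heavier than $w^*$. In both cases its weight is at least $w^*$, and so $w^*<L+\delta$.

If $\delta=1$, integrality shows that $T$ has weight at most $L\le w^*$. Then $T$ is concrete and optimal, and $L=w^*$. ∎

## 6. Barrier Lightest Derivation

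We now combine phases at decreasing scales. The use of reduced weights to pass from approximate to exact solutions follows Gabow (1985). Helmert et al. (2019) make a related use of budgets to detect that a cost threshold is too high.

**Definition 4 (Barrier lightest derivation).** For $N=2,4,8,\ldots$, and for each $b=2,4,\ldots,N$, BLD makes the following *trial*.

1. Set $X=\emptyset$.
2. For $\delta=2^{\lceil\log_2W\rceil},\ldots,4,2,1$, run 64 phases with parameters $(\delta,b,N)$. Refined rules are added to $X$ whether the phase succeeds or fails.
3. Use KLD to compute $L(X)$ and a lightest derivation from the known concrete rules. If this derivation exists and has weight $L(X)$, return it.

**Theorem 12.** *Consider a hierarchy with additive rules, non-negative integer weights, bounded arity and bounded branching, and suppose $w^*\le W$. BLD returns a lightest concrete derivation. It makes $O(k\kappa\log(2k\kappa)\log W)$ refinements and runs in time*
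$$(n+k\kappa)^{1+o(1)}\log^3W.$$

*Proof.* Any derivation that is returned is optimal, because $L(X)\le w^*$.

Consider a trial with $b\ge k$ and $N>64b\kappa$. We claim that $w^*-L(X)<2\delta$ whenever work at scale $\delta$ begins. This holds at the first scale. If it holds at scale $\delta$, the 64 phases cannot all succeed, since they would raise $L(X)$ above $w^*$. So one of them fails. By Lemma 11 we have $w^*-L(X)<\delta$ from then on, which proves the claim for the next scale.

In particular some phase fails at scale 1. By Lemma 11, step 3 then returns a derivation.

Let $b$ be the least power of two that is at least $\max(2,k)$, and let $N$ be the least power of two greater than $64b\kappa$. Then $N\le256k\kappa$, and BLD stops no later than this trial. So there are $O(\log^2(2k\kappa))$ trials. A trial with budget $N$ has $O(\log W)$ phases and makes $O(N\log W)$ refinements. Summing over $N$ and $b$ gives the bound on refinements.

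Lemma 9 holds for all parameter values, including wrong guesses. Since $m\le\kappa+1$, every phase has
$$M=O\big((n+k\kappa\log W)\log(2k\kappa)\big).$$
The total time is thus $M^{1+o(1)}\log^2(2k\kappa)\log W$, which is within the stated bound. ∎

By Theorem 3, the term $k\kappa$ cannot be improved by more than a subpolynomial factor, even when each rule has at most one antecedent and all weights are at most 2.

## 7. AND/OR Graphs

The AO* algorithm (Nilsson, 1980) searches from the goal downward. It revises its cost estimates after every expansion, and like CFDP it can take quadratic time. The barrier method applies to this kind of search as well.

Let $(\Sigma,R)$ be a finite acyclic problem with additive rules and non-negative integer weights. Suppose each rule has a bounded number of antecedents and each statement is the conclusion of a bounded number of rules. We are given a non-negative integer heuristic $H$ that takes constant time to evaluate. It is *consistent*, meaning that $H(C)\le w+\sum_iH(A_i)$ for every rule $A_1,\ldots,A_p\rightarrow_wC$. *Expanding* a statement reveals the rules that conclude it.

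For a set $X$ of statements, let $\mathcal F(X)$ contain the rules with conclusion in $X$. It also contains a *placeholder* $\rightarrow_{H(A)}A$ for each $A\notin X$ that is the goal or an antecedent of one of these rules. Placeholders take the role of abstract rules, and expansions take the role of refinements. A set $X$ is a certificate if no derivation of $goal$ from $\mathcal F(X)$ of weight at most $w^*$ uses a placeholder. We define $L(X)$, $k$ and $\kappa$ as before.

**Theorem 13.** *Under these assumptions, given $W\ge\max(2,w^*)$, a lightest derivation of $goal$ can be found in time $(k\kappa)^{1+o(1)}\log^3W$.*

*Proof.* We use one node for each statement and no links. The arguments of Sections 5 and 6 depend on the hierarchy only through Lemmas 1, 4 and 6, so it suffices to prove their analogues.

To lift a derivation to $\mathcal F(X)$, replace each maximal subtree whose conclusion is outside $X$ by a placeholder. By consistency this does not increase the weight. Lemma 1(a) follows. Now let $X^*$ be a certificate. If a derivation uses a placeholder for a statement outside $X^*$, its lift to $\mathcal F(X^*)$ also uses a placeholder, so its weight exceeds $w^*$. This gives Lemma 1(b).

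At the start of a phase set $\pi(A)=\max(H(A),\min(L,\ell(A)))$. Both functions in this maximum give non-negative reduced weights, and therefore so does $\pi$. Also $\pi(goal)=L$, since $H(goal)\le L$. For new statements set $\pi=H$ and $y=0$. New bounds then have non-negative slacks, and new placeholders have reduced weight zero and non-negative slacks.

Finally, suppose $C$ is expanded. Since $\pi\ge H$ and $H$ is consistent, each new rule has reduced weight at least that of the placeholder for $C$. Since $y\ge0$, each of its slacks is at least the slack of that placeholder in the same layer. This gives Lemmas 4 and 6. ∎

## 8. Other Hierarchical Methods

We now compare $\kappa$ with the work done by HA\*LD and CFDP.

### 8.1 Contexts and Certificates

The analysis of HA\*LD counts the $K$ statements whose lightest weight, added to the lightest context weight of their abstraction, is at most $w^*$. Certificates are never larger than the problem induced on these statements.

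To see this, let $X$ be the set of abstract rules that occur in some single-level derivation of the goal of weight at most $w^*$. This set is closed. Suppose a mixed derivation from $\mathcal F(X)$ of weight at most $w^*$ is not concrete. Take a rule $r$ at its highest level, and replace all other rules by their ancestors at that level. This shows that $r\in X$, a contradiction. So $X$ is a certificate, and its rules mention only statements counted by $K$.

BLD can still be slower than HA\*LD because of the factor $k$ and the overhead in Theorem 12. Interleaving the two algorithms gives the better running time up to a constant factor.

### 8.2 A Separation

**Theorem 14.** *For $1\le d\le m-1$ there is a tie-free shortest path instance with $m$ levels, $n=8$, $k\le5$, $w^*=1$ and $\kappa=O(2^d+m)$ on which HA\*LD expands at least $2^{m-1}$ statements and CFDP takes time $\Omega(4^d)$.*

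*Proof.* The concrete statements are $S$, $C$, $E_0$, $E_1$, $goal$, the statements $U_x$ for $x\in\{0,1\}^{m-1}$, and the statements $V_x$ for $x\in\{0,1\}^d$. The function $abs$ deletes the last bit of an index, if there is one. There is a rule $\rightarrow_1goal$, and the following rules have weight zero:
$$\rightarrow S,\qquad S\rightarrow U_x,\qquad U_x\rightarrow C,\qquad C\rightarrow E_0,\qquad E_1\rightarrow goal,$$
$$S\rightarrow V_x\ \ (x\text{ ends in }0),\qquad V_x\rightarrow goal\ \ (x\text{ ends in }1).$$
The abstract rules are the images of these rules, with the same weights.

Refine all abstract versions of $\rightarrow_1goal$ and all abstract rules that mention an $E$ or a $V$ statement. The only mixed derivation left is the concrete rule $\rightarrow_1goal$. This gives a certificate of size $O(2^d+m)$.

Every concrete $U_x$ has lightest weight 0, and its abstraction has a context of weight 0. HA\*LD expands statements in order of the sum of these two weights (Felzenszwalb & McAllester, 2007, Theorem 5). So it expands every $U_x$ before the goal.

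Every abstract $V$ statement lies on a path of weight 0, so CFDP must split all $2^d-1$ of those that have two children. It splits at most one per iteration. After $i$ such splits, each run of dynamic programming takes time $\Omega(i)$. The total is $\Omega(4^d)$. ∎

With $d=1$, the time of HA\*LD is exponential in $\kappa$. The same holds for A* with a pattern database at any abstract level, since the heuristic is zero on every $U_x$. With $m=2d+1$, both HA\*LD and CFDP take time $\Omega(\kappa^2)$. BLD takes time $\kappa^{1+o(1)}$ in both cases.

## 9. Conclusion

For additive rules with non-negative integer weights, bounded arity and bounded branching, we have determined the worst-case time needed to search an abstraction hierarchy in terms of its derivation size and its smallest certificate. Beyond reading the coarsest problem, this time is $k\kappa$, up to a subpolynomial factor and a polylogarithmic dependence on the weights. Thus the freedom to mix levels of abstraction does not require repeated dynamic programming.

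Two questions remain. The first is whether a similar bound holds for weight functions that are non-decreasing but not additive. The second is whether refining rules in inverse proportion to their slack can be made fast in practice with a simpler method of centering.
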